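# A Sharp Threshold for the Split Feasibility Equations with Generalized Projections in $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawasaki and Manaka gave nine fixed point equations which are equivalent to the split feasibility problem when that problem is consistent. We ask how far this survives errors in the data. Without consistency, three of the equations describe a convex least squares problem, and the other six describe a variational inequality. We study the equation with two generalized projections for the identity operator, a fixed step in $(0,1]$, and closed convex sets $C,D$ at distance at most $d\le1$ in the unit ball of $\ell_p^m$, where $1<p<\infty$ and $p\ne2$. Put $\theta=\min\{p/2,2/p\}$. A point of $C$ with residual $O(d^\theta)$ can be found with a number of projections independent of $m$. Reaching a small constant multiple of $d^\theta$ requires $e^{\Omega(m)}$ queries in the worst case, even for a randomized algorithm which knows $D$ and can minimize any differentiable strictly convex function over $C$. For rational $p$ and explicit rational polytopes, the exponent $\theta$ is attainable in polynomial time, and every larger exponent is PPAD-hard.

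## 1. Introduction

Censor and Elfving [1] introduced the split feasibility problem, which asks for a point of $C\cap A^{-1}(D)$, where $C,D$ are closed convex sets and $A$ is a bounded linear operator. For measured data this intersection is often empty. In Euclidean spaces, Byrne [2] showed that the fixed points of his iteration are then the least squares solutions. For the identity operator this goes back to Cheney and Goldstein [3]. Bauschke [4] proved that compositions of projections in a Hilbert space are always asymptotically regular, and Kohlenbach [5] obtained a polynomial rate independent of the dimension. Byrne and Censor [6] treated inconsistent problems with jointly convex Bregman distances by a different iteration, designed to minimize a proximity function. See [7] for a survey.

Takahashi [8] gave a fixed point equation for an operator $A\colon E\to F$ between Banach spaces. Kawasaki and Manaka [9, Theorems 16 and 18] extended it to nine equations; see also [10]. Write $P$ for metric projections, $\Pi$ for generalized projections, and $J$ for duality mappings. Four of the equations are

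$$z=P_C\bigl(z-rJ_E^{-1}A^*\Delta Az\bigr),\qquad z=\Pi_CJ_E^{-1}\bigl(J_Ez-rA^*\Delta Az\bigr),\tag{1}$$

where $r>0$ and $\Delta$ is either

$$\Delta_P=J_F(I-P_D)\qquad\text{or}\qquad\Delta_\Pi=J_F-J_F\Pi_D.$$

The other five use sunny generalized nonexpansive retractions. When $C\cap A^{-1}(D)\neq\emptyset$, this intersection is the solution set of all nine. Both convergence theorems of [9] rest on the second equation in (1) with $\Delta=\Delta_\Pi$.

Here we show that the equations cease to be interchangeable under arbitrarily small inconsistency, and we find the accuracy at which this happens. Let $E=F=\ell_p^m$ with $p\ne2$, let $A=I$, and fix $r\in(0,1]$. The equation just mentioned becomes $z=Tz$, where

$$Tz=\Pi_CJ^{-1}\bigl((1-r)Jz+rJ\Pi_Dz\bigr).\tag{2}$$

For $r=1$ we have $T=\Pi_C\Pi_D$. Suppose that $C,D$ lie in the unit ball and $\operatorname{dist}(C,D)\le d\le1$. A solution exists by Brouwer's theorem. With $\theta=\min\{p/2,2/p\}$ and constants $c,M>0$ independent of $m$ and $d$, the worst-case cost of finding $z\in C$ with $\|z-Tz\|\le\varepsilon$ is as follows.

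| Accuracy $\varepsilon$ | Cost | Theorem |
|---|---|---|
| $Md^\theta$ | $O(d^{-\min\{p,2\}})$ projections | 5 |
| $cd^\theta$ | at least $e^{cm}$ projections for large $m$ | 11 |
| $d^{\theta'}$ with $\theta'>\theta$ | PPAD-hard for explicit polytopes and rational $p$ | 12 |

Theorem 13 gives an exponential bound at constant accuracy for other separable Bregman distances, including the Kullback–Leibler divergence. We know of no earlier complexity lower bound for these equations.

The closest results are those of Hirsch, Papadimitriou, and Vavasis [11] and Rubinstein [12], who hide a long path in a Lipschitz mapping. Rubinstein uses error correcting codes to reach constant Euclidean accuracy. We borrow both ideas. Lemma 7 is a discrete version of their construction, also influenced by Lin and Sternfeld [13] and by imitation games [14]. Two further difficulties arise here. A projection is a global optimization, which might expose the end of the path at once. We prevent this by enlarging the set and applying an argument of Clarkson [15]. Also, the hard mapping must have the special form (2) with nearly touching sets. This is arranged in Lemmas 9 and 10.

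## 2. Preliminaries

All Banach spaces are real, strictly convex, reflexive, and smooth. The sets $C$ and $D$ are nonempty, closed, and convex. Put
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
so that $\Pi_Cx$ minimizes $V(\cdot,x)$ on $C$. We use four standard facts [9, 16, 17].

(T1) For $z\in C$, $z=P_Cx$ if and only if $\langle z-u,J(x-z)\rangle\ge0$ for all $u\in C$.

(T2) For $z\in C$, $z=\Pi_Cx$ if and only if $\langle z-u,Jx-Jz\rangle\ge0$ for all $u\in C$.

(T3) The sunny generalized nonexpansive retraction of the dual space onto $J(C)$ is $J\Pi_CJ^{-1}$.

(T4) $2\langle x-u,Jx-Jy\rangle=V(u,x)+V(x,y)-V(u,y)$.

We also need two facts from complexity theory. The class PPAD is defined in [18].

(T5) It is PPAD-hard to compute, for a $\nu\times\nu$ bimatrix game with rational payoffs in $[0,1]$, mixed strategies from which neither player can gain more than $1/\nu$ by deviating [19].

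(T6) Fix a rational $p>1$. Given polytopes $C,D$ described by rational inequalities and a rational $\varepsilon>0$, the ellipsoid method finds rational $u\in C$ and $v\in D$ with $\|u-v\|_p\le\operatorname{dist}(C,D)+\varepsilon$ in polynomial time [20].

**Definition 1.** Fix $p\in(1,\infty)$ and $r\in(0,1]$, and put
$$s=\min\{p,2\},\qquad q=\max\{p,2\},\qquad\theta=s/q.$$
For $C,D\subset\ell_p^m$, the *residual* of $z\in C$ is $\|z-Tz\|$, with $T$ as in (2). Unless stated otherwise, constants in $O(\cdot)$ depend only on $p$ and $r$.

**Definition 2.** A *query* to a compact convex set $C\subset\mathbb R^m$ is a differentiable strictly convex function on an open convex set known to contain $C$. The answer is its exact minimizer on $C$. Algorithms may be adaptive and randomized, and only their queries are counted.

Thus one query evaluates $P_C$ or $\Pi_C$ in any smooth strictly convex norm. One query also evaluates the Bregman projection $\Pi^f_Cx$, the minimizer of $f-\langle\cdot,\nabla f(x)\rangle$ on $C$.

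The next estimates are standard. We prove them to show that the constants do not depend on $m$.

**Lemma 3.** *For $x,y$ in the unit ball of $\ell_p^m$:*

(i) $V(x,y)=O(V(y,x))$;

(ii) $\|x-y\|^q=O(V(x,y))$;

(iii) $\|Jx-Jy\|=O(V(y,x)^{1-1/s})$ *and* $V(y,x)=O(\|x-y\|^s)$.

*Proof.* For real $a,b$, the quantity $|a|^p-|b|^p-p|b|^{p-2}b(a-b)$ is comparable to $(a-b)^2(|a|+|b|)^{p-2}$. Indeed, both are $p$-homogeneous, and by Taylor's formula their ratio extends to a positive continuous function on the unit circle.

Parts (i) and (ii) are clear if $x=0$ or $y=0$. Otherwise put $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$. Summing over coordinates shows that $1-\langle\hat x,J\hat y\rangle$ is comparable to
$$\Sigma=\sum_{i:\,\hat x_i\ne\hat y_i}(\hat x_i-\hat y_i)^2(|\hat x_i|+|\hat y_i|)^{p-2}.$$
Hence $V(x,y)$ is comparable to $(\|x\|-\|y\|)^2+\|x\|\|y\|\Sigma$, which proves (i). We have $\|\hat x-\hat y\|^q=O(\Sigma)$, directly for $p\ge2$ and by Hölder's inequality for $p<2$. Now (ii) follows from
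$$\|x-y\|\le\bigl|\|x\|-\|y\|\bigr|+\min\{\|x\|,\|y\|\}\|\hat x-\hat y\|.$$
The first estimate of (iii) is (ii) applied to $Jx,Jy$ in the dual space. The second follows from the first and $V(y,x)\le2\|x-y\|\|Jx-Jy\|$. ∎

## 3. Equivalent Conditions and Approximate Solutions without Consistency

We first sort the equations, which are numbered (ii)–(x) in [9].

**Theorem 4.** *Let $A\colon E\to F$ be bounded and linear, and let $r>0$. The set $C\cap A^{-1}(D)$ may be empty.*

(a) *Each of the equations (ii), (iv), (viii) of [9] holds if and only if $z$ minimizes $\operatorname{dist}(A\,\cdot\,,D)$ on $C$.*

(b) *Each of the other six holds if and only if $z\in C$ and*
$$\langle Az-Au,\Delta_\Pi Az\rangle\le0\quad\text{for all }u\in C.\tag{3}$$

*Proof.* By (T3), the equations in (a) have the form (1) with $\Delta=\Delta_P$, and those in (b) have the form (1) with $\Delta=\Delta_\Pi$. By (T1) and (T2), either equation in (1) says that $z\in C$ and $\langle Az-Au,\Delta Az\rangle\le0$ for all $u\in C$. This proves (b).

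For (a), put $w=Az-P_DAz$. If the inequality holds, then (T1) gives $\langle Au-v,Jw\rangle\ge\|w\|^2$ for $u\in C$ and $v\in D$. Hence $\|Au-v\|\ge\|w\|$. Conversely, if $z$ is a minimizer, then $\|w+tA(u-z)\|^2$ is least on $[0,1]$ at $t=0$. Differentiating there gives the inequality. ∎

**Theorem 5.** *There is a constant $M$, depending only on $p$, with the following properties. Let $C,D$ lie in the unit ball of $\ell_p^m$, let $r,d\in(0,1]$, and suppose that $\operatorname{dist}(C,D)\le d$.*

(i) *Every $z\in C$ with $\operatorname{dist}(z,D)\le2d$ has residual at most $Md^\theta$.*

(ii) *Let $x_1\in C$, $y_t=\Pi_Dx_t$, and $x_{t+1}=\Pi_Cy_t$. If $t$ minimizes $V(y_t,x_t)$ among $1\le t\le\lceil d^{-s}\rceil$, then $x_t$ has residual at most $Md^\theta$.*

(iii) *For $\varepsilon\in(0,1]$, a point of $C$ with residual at most $\varepsilon$ can be found with $(M/\varepsilon)^{Mm}$ generalized projections.*

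*Proof.* Let $z\in C$, $y=\Pi_Dz$, and $z'=Tz$. By (T2),
$$\langle z-z',Jz-Jz'\rangle\le r\langle z-z',Jz-Jy\rangle.\tag{4}$$
By (T4), this gives $V(z,z')+V(z',z)\le r(V(z',z)+V(z,y))$. Thus $V(z,z')\le V(z,y)$, and Lemma 3 yields
$$\|z-Tz\|^q=O\bigl(V(\Pi_Dz,z)\bigr).\tag{5}$$
In (i) we have $V(\Pi_Dz,z)\le V(P_Dz,z)=O(d^s)$, so (5) applies.

For (ii), take $u\in C$ and $v\in D$ with $\|u-v\|\le d$. By (T2) and (T4),
$$V(u,x_{t+1})\le V(u,y_t)\le V(u,x_t)-V(y_t,x_t)+2\langle u-v,Jx_t-Jy_t\rangle.$$
By Lemma 3(iii) and Young's inequality, the last term is at most $\frac12V(y_t,x_t)+O(d^s)$. Summing and using $V(u,x_1)\le4$, we find that the least $V(y_t,x_t)$ is $O(d^s)$. Again (5) applies.

For (iii), let $x=\Pi_CJ^{-1}x^*$ and $y=\Pi_CJ^{-1}y^*$. By (T2), $\langle x-y,Jx-Jy\rangle\le\langle x-y,x^*-y^*\rangle$. Hence $\|x-y\|^{q-1}=O(\|x^*-y^*\|)$, and the same holds for $D$. With Lemma 3(iii), it follows that $x\mapsto\|\Pi_Cx-T\Pi_Cx\|$ is Hölder continuous on the unit ball, with exponent and constant depending only on $p$. It has a zero by Brouwer's theorem. It therefore suffices to evaluate it on a $\delta$-net of at most $(3/\delta)^m$ points, where $\delta$ is a small constant times a fixed power of $\varepsilon$. ∎

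## 4. Lower Bound Theorems for Approximate Solutions

We first prove a lower bound for a bilinear problem, and then embed that problem in (2). Numerical constants are not optimized.

**Definition 6.** For $u,v\in\mathbb R^n$, put $[u,v]=\frac1n\sum u_iv_i$ and $|u|=\frac1n\sum|u_i|$. Extend both to tuples of vectors by summation. Let $Q_n=[-1,1]^n\times[-1,1]^n$. For a compact convex set $K\subset\mathbb R^n\times\mathbb R^n$ and $k=(\xi,\omega)\in K$, put
$$\operatorname{gap}_K(k)=\max_{(\xi',\omega')\in K}[\xi-\xi',\omega].$$

Consider the following game on the sites $0,1,\dots,L,\infty$. For $0\le i,j\le L$, put $\psi(i,j)=\min\{(i-j)^2,25\}$ and $\psi(i,\infty)=25$. Each strategy $\sigma$ has a destination $o(\sigma)$ and a cost against every site $j$.

| Strategy | Destination | Cost against $j$ |
|---|---|---|
| forward $\sigma_i^+$, $0\le i\le L$ | $\min\{i+1,L\}$ | $2\psi(i,j)$ |
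| backward $\sigma_i^-$, $0\le i\le L$ | $\max\{i-1,0\}$ | $\psi(i,j)+5$ |
| restart | $0$ | $11$ |
| two idle strategies | $\infty$ | $30$ and $50$ |

A probability distribution $\mu$ on strategies induces a distribution $w$ of destinations. Let $\operatorname{cost}(\sigma,w)$ be the expected cost against $w$. The *regret* of $\mu$ is
$$\sum_\sigma\mu_\sigma\operatorname{cost}(\sigma,w)-\min_\sigma\operatorname{cost}(\sigma,w).$$

**Lemma 7.** *If the regret of $\mu$ is at most $10^{-4}$, then $w_L\ge0.99$.*

*Proof.* Put $\varepsilon=0.01$, $\phi_i=\sum_jw_j\psi(i,j)$, and $\Phi=\min_i\phi_i$. The least cost is $\min\{2\Phi,\Phi+5,11\}$. Call a strategy *good* if its cost is within $\varepsilon$ of this. Idle strategies are not good. By Markov's inequality, good strategies have $\mu$-measure at least $1-\varepsilon$.

Let $\mathcal I$ be the set of $i$ such that $\sigma_i^+$ or $\sigma_i^-$ is good. Comparison with strategies of the same type, and with restart, gives
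$$\phi_i\le\Phi+\varepsilon\quad\text{and}\quad\phi_i\le6+\varepsilon\qquad(i\in\mathcal I).\tag{6}$$

We claim that, for $i\in\mathcal I$, the good destinations can neither all exceed $i$ nor all be less than $i$. Suppose that they all exceed $i$, so that $i<L$. By (6), the sites with $\psi(i,j)=25$ have mass less than $1/4$. Thus the sites $i<j\le i+4$ have mass at least $3/4-\varepsilon$. Replacing $i$ by $i+1$ lowers $\psi(i,j)$ by at least $1$ at these sites, and raises it at no site $j>i$. Therefore
$$\phi_{i+1}\le\phi_i-(3/4-\varepsilon)+25\varepsilon<\Phi,$$
which is impossible. The other case is symmetric.

Suppose that no forward strategy is good. Applying the claim to $\max\mathcal I$, if it exists, gives $\mathcal I\subset\{0\}$. Then all good destinations are $0$, so $\Phi\le25\varepsilon$. The least cost is now $2\Phi$ and is attained by a forward strategy, a contradiction. Hence some forward strategy is good. It follows that $\Phi\le5+\varepsilon$ and that restart is not good.

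Suppose that a backward strategy is also good. Then $\Phi\ge5-\varepsilon$. Put $i=\min\mathcal I$ and $i'=\max\mathcal I$. We have
$$\min\{(i'-i)^2/2,\,25\}\le\phi_i+\phi_{i'}\le10+4\varepsilon,$$
so $i'-i\le4$. Every good destination $j$ lies in $[i-1,i'+1]$, and hence $\psi(l,j)=(l-j)^2$ for $i\le l\le i'$. If $i'-i\ge2$, then
$$\phi_i+\phi_{i'}-\phi_{i+1}-\phi_{i'-1}\ge2(1-\varepsilon)-50\varepsilon>2\varepsilon,$$
contrary to (6). If $i'-i\le1$, then $\phi_i\le4+25\varepsilon<5-\varepsilon$, which is also impossible.

So only forward strategies are good. The claim applied to $\min\mathcal I$ gives $\mathcal I=\{L\}$, and the lemma follows. ∎

**Lemma 8.** *There are absolute constants $\gamma_0,c_0\in(0,1)$ such that the following holds for all large $n$. There are a point $k_0\in Q_n$ and a random polytope $K$, with finitely many possible values and $k_0\in K\subset Q_n$, such that every algorithm making at most $e^{c_0n}$ queries to $K$ finds $k\in K$ with $\operatorname{gap}_K(k)\le\gamma_0$ with probability at most $e^{-c_0n}$.*

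*Proof.* *The polytopes.* Put $\eta=10^{-8}$, $N=\lfloor e^{\eta^2n/4}\rfloor-1$, and $L=\lfloor N^{1/3}\rfloor$. Hoeffding's inequality and a union bound give vectors $g_0,\dots,g_N\in\{-1,1\}^n$ with $|[g_u,g_v]|\le\eta$ for $u\ne v$. Fix them, call $1,\dots,N$ *labels*, and put
$$Z=\Bigl\{\sum_{v=1}^Nt_vg_v:\ \sum_v|t_v|\le1,\ \max_v|t_v|\le\eta\Bigr\}.$$

Let $\pi=(v_0,\dots,v_L)$ be a uniformly random sequence of distinct labels with $v_0=1$. Put
$$a_i=\sum_{j=0}^L(25-\psi(i,j))g_{v_j}.$$
Only indices with $|j-i|\le4$ contribute, and the coefficients sum to at most $165$. Represent each nonidle strategy $\sigma$ by the point $k_\sigma=(\xi_\sigma,\ g_0+g_{v_{o(\sigma)}})$, where
$$\xi_{\sigma_i^+}=50g_0-2a_i,\qquad\xi_{\sigma_i^-}=30g_0-a_i,\qquad\xi_{\rm restart}=11g_0.$$
The idle strategy of cost $b\in\{30,50\}$ is represented by every point of
$$Z_b=(bg_0+330Z)\times(g_0+Z).$$
Let $K_\pi$ be the convex hull of all these points. We take $K=K_\pi/380$, $k_0=k_{\rm restart}/380$, and $\gamma_0=5\cdot10^{-5}/380^2$, and work with $K_\pi$.

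*A small gap reveals $v_L$.* Let $(\xi,\omega)$ represent $\sigma$ and let $(\xi',\omega')$ represent $\sigma'$. Expand $[\xi,\omega']$ in the vectors $g_v$. The off-diagonal terms total at most $760\eta$ in absolute value. The diagonal terms give the cost of $\sigma$ against $o(\sigma')$, exactly if neither strategy is idle and within $330\eta$ otherwise.

Any $k=(\xi,\omega)\in K_\pi$ is an average of representing points with respect to some distribution $\mu$. By the preceding estimate, the regret of $\mu$ is at most $\operatorname{gap}_{K_\pi}(k)+2180\eta$. If the gap is at most $5\cdot10^{-5}$, Lemma 7 gives $w_L\ge0.99$. Then $v_L$ is the only label $v$ with $[\omega,g_v]>1/2$.

*Queries can be simulated locally.* A *lookup* of a label $v$ either reports that $v$ is absent from $\pi$, or returns the index $j$ with $v=v_j$ and all $v_l$ with $|l-j|\le8$. In the second case it determines $k_{\sigma_i^\pm}$ for $|i-j|\le4$.

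For a linear functional $\chi(\xi,\omega)=\chi_1(\xi)+\chi_2(\omega)$, let $\Lambda(\chi)$ be the set of labels $v$ such that
$$|\chi_1(g_v)|>\max_Z\chi_1\quad\text{or}\quad|\chi_2(g_v)|>\max_Z\chi_2.$$
This set does not depend on $\pi$. It has fewer than $2/\eta$ elements, because every signed average of $1/\eta$ vectors $g_v$ with distinct labels lies in $Z$. If no $v_j$ with $|j-i|\le4$ belongs to $\Lambda(\chi)$, then the symmetry of $Z$ gives
$$\chi(k_{\sigma_i^+})\ge\min_{Z_{50}}\chi,\qquad\chi(k_{\sigma_i^-})\ge\min_{Z_{30}}\chi.\tag{7}$$

Given a query $\Psi$, we proceed as in [15]. Initially the known points are $k_{\rm restart}$ and those of $Z_{30}\cup Z_{50}$. In each round, compute the minimizer $k$ of $\Psi$ on the convex hull of the known points. Then look up every label in $\Lambda(\nabla\Psi(k))$, and add the points so determined.

Let $k^*$ be the minimizer on $K_\pi$. By Carathéodory's theorem, it is a convex combination of a set $\mathcal B$ of at most $2n+1$ representing points. If $k\ne k^*$, then $\chi=\nabla\Psi(k)$ satisfies $\chi(k^*)<\chi(k)$, while $\chi(k)$ is the minimum of $\chi$ on the known points. Hence some point of $\mathcal B$ has a smaller value than all known points. By (7), it becomes known in this round. After $2n+1$ rounds, the minimizer on the known hull is therefore $k^*$. So one query costs at most $2(2n+1)/\eta$ lookups.

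*Lookups do not find $v_L$.* Fix the random choices of an algorithm which makes at most $L/8$ lookups, the last being its guess for $v_L$. Before lookup $t$, reveal $v_0,\dots,v_{8(t-1)}$ to it. Call lookup $t$ *lucky* if its label is $v_j$ with $j>8(t-1)$. A correct guess is lucky.

Condition on the revealed labels and on the absence of earlier lucky lookups. All earlier answers are then determined. The rest of $\pi$ is uniform among sequences of distinct labels which have been neither revealed nor looked up, and there are at least $N-2L$ such labels. Thus lookup $t$ is lucky with conditional probability at most $L/(N-2L)$. The probability of success is at most $L^2/(8(N-2L))\le N^{-1/3}$ for large $n$. Since $N$ and $L$ grow exponentially in $n$, the lemma follows. ∎

We turn to the embedding. Fix $\beta>0$ with $\beta\ne1$. For $k=(\xi,\omega)$, put $\zeta=(\xi-2\omega)/(1-\beta)$ and define
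$$Hk=(\zeta+\omega,\ \beta\zeta-\omega,\ \xi,\ \omega),\qquad Gk=(\zeta,\zeta,\xi,\omega).$$
For $h=(h_1,\dots,h_4)\in(\mathbb R^n)^4$, put $Bh=(h_1,\beta h_2,h_3,h_4)$. For $k'=(\xi',\omega')$ we then have
$$Hk-BGk=(\omega,-\omega,0,0),\qquad[Hk',Hk-BGk]=[\xi',\omega].\tag{8}$$
Choose an integer $R$, depending only on $\beta$, such that $U=[-R,R]^{4n}$ contains $H(Q_n)$ and $G(Q_n)$. Put $W=\{h\in U:h_1=h_2\}$.

**Lemma 9.** *Let $S\colon\mathbb R^{4n}\to\mathbb R^m$ be linear and injective. Let $f$ be differentiable and strictly convex on an open convex set containing $x_0+SU$ and $y_0+SU$. Suppose that, for some $\alpha>0$ and $\delta\in(0,1]$ and all $e,h\in U$,*
$$\begin{aligned}\bigl|\alpha^{-1}\langle Se,\nabla f(x_0+Sh)\rangle-[e,h]\bigr|&\le\delta,\\ \bigl|\alpha^{-1}\langle Se,\nabla f(y_0+Sh)\rangle-[e,Bh]\bigr|&\le\delta.\end{aligned}\tag{9}$$
*Let $K\subset Q_n$ be compact and convex, and put $C=x_0+SHK$ and $D_0=y_0+SW$. For $k\in K$, put $x=x_0+SHk$ and $y=\Pi^f_{D_0}x$. Let $x'=x_0+SHk'$ minimize $f-\langle\cdot,(1-r)\nabla f(x)+r\nabla f(y)\rangle$ on $C$. Then*
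$$\operatorname{gap}_K(k)\le M_1\bigl(|k-k'|+\sqrt\delta\bigr),$$
*where $M_1$ depends only on $\beta$ and $r$.*

*Proof.* Constants in this proof depend only on $\beta$. Write $y=y_0+Sh$ with $h\in W$. Test the optimality of $y$ at $y_0+SGk$. By (9), $[Gk-h,Hk-Bh]\le4\delta$. The first two components of $Gk-h$ agree, so (8) gives $[Gk-h,Hk-BGk]=0$. Subtracting, we get $[Gk-h,B(Gk-h)]\le4\delta$, and hence $|Gk-h|=O(\sqrt\delta)$.

Next test the optimality of $x'$ at $x_0+SHk''$, where $k''=(\xi'',\omega'')\in K$. By (9),
$$\bigl[Hk'-Hk'',\ r(Hk-BGk)+H(k'-k)+rB(Gk-h)\bigr]\le4\delta.$$
The coordinates of $Hk'-Hk''$ are bounded by $2R$. Thus (8) yields $r[\xi'-\xi'',\omega]\le O(|k-k'|+\sqrt\delta)$. Since $[\xi-\xi',\omega]\le|k-k'|$, maximizing over $k''$ proves the lemma. ∎

**Lemma 10.** *Let $p\ne2$. There is $c_1>0$, depending only on $p$ and $r$, with the following property. Given $m\ge8n$, $k_0\in Q_n$, and $\gamma,d\in(0,1]$, there are an injective affine mapping $X\colon\mathbb R^{2n}\to\ell_p^m$ and a polytope $D$ such that:*

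(i) *$X(Q_n)$ and $D$ lie in the unit ball, and $\operatorname{dist}(Xk_0,D)\le d$;*

(ii) *for every compact convex $K\subset Q_n$, with $C=X(K)$, and every $k\in K$,*
$$\|Xk-TXk\|\le c_1\gamma^5d^\theta\quad\Longrightarrow\quad\operatorname{gap}_K(k)\le\gamma.$$

*For fixed rational $p$ and rational $k_0,\gamma,d$, the mapping $X$ and inequalities describing $D$ can be chosen rational and computed in time polynomial in $m$ and the size of these data.*

*Proof.* Adding zero coordinates changes nothing, so let $m=8n$. For now we use the norm $\|x\|^p=\frac1{2n}\sum|x_i|^p$ and the pairing $\frac1{2n}\sum x_iy_i$. This does not change $T$, and $(Jx)_i=\|x\|^{2-p}x_i^{p-1}$ for positive $x$.

Let $b$ be the denominator of $p$ if $p$ is rational, and let $b=1$ otherwise. Put $\lambda=2^b$ and $\beta=\lambda^{p-2}\ne1$. Put $\varepsilon=\varepsilon_0\gamma^2$, where $\varepsilon_0>0$ is a sufficiently small rational constant. Let $\tau$ be the largest number of the form $4^{-bj}$, $j\in\mathbb N$, such that $\tau$ and $\rho=\tau^{p/2}$ are both at most $\varepsilon d^\theta$. For $p<2$ and for $p>2$ alike, $\max\{\tau,\rho\}=\min\{\tau,\rho\}^\theta$. Consequently
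$$\min\{\tau,\rho\}\le\varepsilon d,\qquad\varepsilon d^\theta=O(\max\{\tau,\rho\}).\tag{10}$$

Divide the coordinates into four blocks of length $2n$. Let $x_0$ and $y_0$ be constant on each block, with values
$$x_0:\ (\tau,\ \tau,\ 1+\rho,\ 1+\rho),\qquad y_0:\ (\tau,\ \lambda\tau,\ 1,\ 1).$$
Define
$$Sh=\varepsilon\bigl(\tau(h_1,-h_1),\ \tau(h_2,-h_2),\ \rho(h_3,-h_3),\ \rho(h_4,-h_4)\bigr),$$
and put $Xk=x_0+SHk$ and $D_0=y_0+SW$.

*Verification of (9).* Let $x\in x_0+SU$ and $y\in y_0+SU$. Since $\tau^p=\rho^2\le\varepsilon\rho$,
$$\|x\|=2^{1/p}(1+\rho+O(\varepsilon\rho)),\qquad\|y\|=2^{1/p}(1+O(\varepsilon\rho)).\tag{11}$$
For $x=x_0+Sh$, the contribution of the first block to $\|x\|^{p-2}\langle Se,Jx\rangle$ is
$$\frac{\varepsilon\tau^p}{2n}\sum_ie_{1,i}\bigl((1+\varepsilon h_{1,i})^{p-1}-(1-\varepsilon h_{1,i})^{p-1}\bigr)=(p-1)\varepsilon^2\tau^p\bigl([e_1,h_1]+O(\varepsilon)\bigr).$$
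The other blocks give the same expression with their own indices, because $\rho^2=\tau^p$ and $\rho\le\varepsilon$. For $y_0+Sh$, the only change is a factor $\lambda^{p-2}=\beta$ in the second block. Put $a=2^{(2-p)/p}$. By (11), condition (9) holds for $f=\frac12\|\cdot\|^2$ with $\alpha=(p-1)a\varepsilon^2\tau^p$ and $\delta=O(\varepsilon)$.

*Bringing the sets together.* By (11), the coordinates of $Jx-Jy$ are

- $O(\tau^{p-1})$ in the first block,
- $a\tau^{p-1}(1-\lambda^{p-1}+O(\varepsilon))$ in the second block,
- $a\rho(1+O(\varepsilon))$ in the last two blocks.

Those of $Xk_0-y$ are $O(\tau)$ in the first two blocks and $O(\rho)$ in the last two. Hence $\langle Xk_0-y,Jx-Jy\rangle=O(\tau^p)$.

Let $u$ have block values $(0,\tau,0,0)$ if $p<2$, and $(0,0,-\rho,-\rho)$ if $p>2$. Then $\|u\|\le2\min\{\tau,\rho\}$ and $\langle u,Jx-Jy\rangle\le-c\tau^p$ for some $c=c(p)>0$. So there is an integer $M_2=M_2(p)$ such that $y_1=Xk_0+M_2u$ satisfies
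$$\langle y_1-y,Jx-Jy\rangle\le0\qquad(x\in X(Q_n),\ y\in D_0).$$
Put $D=\operatorname{conv}(D_0\cup\{y_1\})$. By (T2), $\Pi_D=\Pi_{D_0}$ on $X(Q_n)$. For small $\varepsilon_0$, (10) gives $\operatorname{dist}(Xk_0,D)\le d$, and all points of $X(Q_n)\cup D$ have norm at most $3$.

*The residual.* Write $TXk=Xk'$. The last two components of $Hk$ are $k$ itself. The first two also determine $k$, through $\xi=h_1-h_2$ and $\omega=(\beta h_1-h_2)/(1+\beta)$. Therefore
$$\varepsilon\max\{\tau,\rho\}\,|k-k'|=O(\|Xk-Xk'\|).$$
By Lemma 9 and (10),
$$\operatorname{gap}_K(k)=O\Bigl(\frac{\|Xk-TXk\|}{\varepsilon_0^2\gamma^4d^\theta}+\sqrt{\varepsilon_0}\,\gamma\Bigr).$$
Choosing first $\varepsilon_0$ and then $c_1$ small gives (ii).

To return to the usual norm, multiply $X$ and $D$ by a rational $t$ with $1/6\le t(2n)^{1/p}\le1/3$. The mapping (2) commutes with this dilation. Thus (i) holds, and (ii) persists with $c_1/6$.

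Finally, for rational data all the parameters $\beta,\varepsilon,\tau,\rho,t$ are rational of polynomial size and computable in polynomial time. The set $D_0$ is a parallelepiped of dimension $3n$. The point $y_1$ lies outside its affine hull, because its block averages differ from those of $y_0$. So $D$ is a pyramid, described within its affine hull by $6n+1$ explicit inequalities. ∎

**Theorem 11.** *Let $p\in(1,\infty)\setminus\{2\}$ and $r\in(0,1]$. There are $c>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and $d\in(0,1]$. There are a polytope $D$ and a random polytope $C$ in the unit ball of $\ell_p^m$, always satisfying $\operatorname{dist}(C,D)\le d$, such that every algorithm making at most $e^{cm}$ queries to $C$ finds*
$$z\in C\quad\text{with}\quad\|z-Tz\|\le c\,d^{\theta}$$
*with probability at most $e^{-cm}$. The algorithm may know $D$ and the distribution of $C$.*

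*Proof.* Put $n=\lfloor m/8\rfloor$, and take $K,k_0,\gamma_0$ from Lemma 8. Take $X,D$ from Lemma 10 with $\gamma=\gamma_0$, and put $C=X(K)$. Neither $X$ nor $D$ depends on the value of $K$, and $Xk_0\in C$. A query $\Psi$ to $C$ is answered by the query $\Psi\circ X$ to $K$. If $z\in C$ has residual at most $c_1\gamma_0^5d^\theta$, then $\operatorname{gap}_K(X^{-1}z)\le\gamma_0$. Lemma 8 gives the assertion with $c=\min\{c_0/16,\ c_1\gamma_0^5\}$. ∎

By Theorem 5(ii), the accuracy in Theorem 11 is best possible up to a constant factor. By Theorem 5(iii), the number of queries needed at this accuracy is $e^{\Theta(m)}$ for each fixed $d$.

**Theorem 12.** *Fix a rational $p\in(1,\infty)\setminus\{2\}$ and $r\in(0,1]$. An input consists of a rational $d\in(0,1]$ and polytopes $C,D$, given by rational inequalities, which are promised to lie in the unit ball of $\ell_p^m$ and to satisfy $\operatorname{dist}(C,D)\le d$.*

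(i) *A rational $z\in C$ with residual at most $Md^\theta$ can be found in polynomial time.*

(ii) *For every fixed $\theta'>\theta$, finding a rational $z\in C$ with residual at most $d^{\theta'}$ is PPAD-hard, even if $1/d$ is bounded by a suitable polynomial in $m$.*

*Proof.* Part (i) follows from (T6) and Theorem 5(i).

For (ii), we may decrease $\theta'$ and assume that it is rational. Let $A_1,A_2$ be the payoff matrices of a game as in (T5). Put $n=2\nu$ and
$$K=\bigl\{\bigl((u,v),\,-(A_1v,A_2^{\mathsf T}u)\bigr):\ u,v\text{ are probability vectors in }\mathbb R^\nu\bigr\}\subset Q_n.$$
Then $n\operatorname{gap}_K(k)$ is the sum of the two players' largest gains from deviating. Put $\gamma=1/(2\nu^2)$. Let $d\le1$ be the largest power of $1/2$ with $d^{\theta'-\theta}\le c_1\gamma^5$, where $c_1$ is taken rational. Then $1/d$ is polynomially bounded in $\nu$.

Apply Lemma 10 with $m=8n$ and with $k_0\in K$ given by a pair of pure strategies. This produces an admissible input $d$, $C=X(K)$, $D$ in polynomial time. If $z\in C$ has residual at most $d^{\theta'}$, then $X^{-1}z$ gives strategies from which neither player gains more than $n\gamma=1/\nu$. Now apply (T5). ∎

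**Theorem 13.** *Let $\varphi$ be a $C^2$ function on an open interval, with $\varphi''$ positive and nonconstant, and put $f(x)=\sum_{i=1}^m\varphi(x_i)$.*

(i) *There are $c>0$ and a compact subinterval $\Omega$ such that, for all large $m$, there are a polytope $D$ and a random polytope $C$ in $\Omega^m$ with the following property. Every algorithm making at most $e^{cm}$ queries to $C$ finds $z\in C$ with $\frac1m\|z-\Pi_C^f\Pi_D^fz\|_1\le c$ with probability at most $e^{-cm}$.*

(ii) *For $\varphi(t)=t\log t$, it is PPAD-hard to find $z\in C$ with $\|z-\Pi_C^f\Pi_D^fz\|_1$ below a given positive rational tolerance, where $C,D\subset[1/2,3]^m$ are given by rational inequalities.*

*Proof.* Choose $a,b$ with $\beta=\varphi''(b)/\varphi''(a)\ne1$, and put $n=\lfloor m/8\rfloor$. Let $x_0$ and $y_0$ have block values $(a,a,a,a)$ and $(a,b,a,a)$, with any remaining coordinates equal to $a$. Define $S$ as in Lemma 10, with $\tau=\rho=1$ and a small $\varepsilon>0$. By the mean value theorem, (9) holds for the usual pairing with $\alpha=2n\varepsilon^2\varphi''(a)$, where $\delta\to0$ as $\varepsilon\to0$, uniformly in $n$.

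Take $C=x_0+SHK$ and $D=D_0$. For $z=x_0+SHk$, Lemma 9 with $r=1$ gives
$$\operatorname{gap}_K(k)\le M_1\Bigl(\frac{\|z-\Pi_C^f\Pi_D^fz\|_1}{2n\varepsilon}+\sqrt\delta\Bigr).$$
For (i), fix $\varepsilon$ with $M_1\sqrt\delta\le\gamma_0/2$ and apply Lemma 8. For (ii), take $a=1$ and $b=2$, so that $\beta=1/2$ and $\delta=O(\varepsilon)$. Use $K$ and $\gamma$ from the proof of Theorem 12. Let $\varepsilon$ and the tolerance be small rational multiples of $\gamma^2$ and $\varepsilon\gamma$, respectively. The gap is then at most $\gamma$, and (T5) applies. ∎

**Remark 14.** The lower bound concerns all six equations in Theorem 4(b). By (4) and Lemma 3(ii), a point of $C$ which satisfies (3) for $A=I$ up to an additive error $\varepsilon$ has residual $O(\varepsilon^{1/q})$. Hence Theorem 11 also holds for solving (3) within a small constant multiple of $d^s$. This statement involves neither $r$ nor the norm of $E$. In particular, it applies when $E$ is Euclidean and $F=\ell_p^m$ with $p>2$, where the spaces meet all the hypotheses of [9, Theorems 22 and 23]. On the same instances, the single query $\operatorname{dist}(\cdot,D)^2+\varepsilon\|\cdot\|_p^2$ solves the least squares problem of Theorem 4(a) within $\varepsilon$. The matching upper bound in Theorem 5 is proved only for the identity operator on $\ell_p^m$, and we do not determine the threshold for general $A$.
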